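\documentclass[a4paper,11pt]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[a4paper,margin=2.7cm]{geometry}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\proc}{\mathtt{proc}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{document}

\title{Halving the Exponent in Data-dependent (Robust) Wasserstein Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Wasserstein alignment asks for the rigid motion that brings one weighted point set closest to another in transport cost. For sets of diameter $\Delta$ and doubling dimension $\rho$, Ding, Liu and Ye reduced the problem, with error $O(\epsilon)\Delta^2$, to an instance with $k=(2/\epsilon)^\rho$ points per set. That instance may span $\Omega(k)$ dimensions, and exhaustive search on it takes $k^{O(k)}$ time. We show that for $\rho>4$ the governing quantity is $\sqrt{k}$. About $\sqrt k$ matched pairs determine a transformation with the same order of error, which gives an algorithm with running time $O(ndk)+k^{O(\sqrt k)}$ for $n$ points in $\R^d$. The instance can also be projected to $O(\sqrt k\log k)$ dimensions before an arbitrary alignment method is applied. Under the Exponential Time Hypothesis, the exponent $\rho/2$ in our running time is optimal for every integer $\rho>4$. We also improve the exponent for $\rho\le4$, and give a compression to nearly $k$ points when only one set has low doubling dimension. All our algorithms handle the fractional Wasserstein distance.
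\end{abstract}

\section{Introduction}

Two data sets that describe similar objects often come in unrelated coordinate systems and without a correspondence between their points. Word embeddings of two languages are a standard example~\cite{GJB}. Embedded protein interaction networks and domain adaptation provide others~\cite{DLY}. To compare such sets, one looks for the rigid transformation that minimizes their Wasserstein distance. The transformation and the matching must be found together, and the known worst-case algorithms are exponential in the ambient dimension.

Ding, Liu and Ye~\cite{DLY}, extending~\cite{DY}, proposed to use the intrinsic dimension instead. Let $A,B\subset\R^d$ have at most $n$ points, diameter at most $\Delta$, and doubling dimension at most $\rho$. Write $\W$ for the squared Wasserstein distance and $\OPT$ for the optimal alignment cost. They replace each set by $k=(2/\epsilon)^\rho$ cluster centers. Their main theorem states that every $c$-approximate alignment $\tilde\T$ of the centers satisfies
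\begin{equation}\label{eq:old}
\W\big(A,\tilde\T(B)\big)\le c\big(1+O(\epsilon)\big)\OPT+O(c\epsilon)\Delta^2 .
\end{equation}
The centers can span $\Omega(k)$ dimensions, so the remaining problem is still high dimensional. Reaching $c=1$ by exhaustive search costs $k^{O(k)}$ time, and we know of no faster method in the literature. This leads to the question we study:

\vspace{0.05in}
{\em Is $\epsilon^{-\rho}$ the true complexity of aligning two $\rho$-dimensional patterns within error $\epsilon\Delta^2$?}
\vspace{0.05in}

We show that it is not. With the same $k$ as above, our results are as follows.
\begin{itemize}
\item \textbf{The exponent is halved.} For $\rho>4$, a deterministic algorithm finds a transformation of cost $\OPT+O(\epsilon)\Delta^2$ in time $O(ndk)+k^{O(\sqrt k)}$ (Theorems~\ref{thm:main} and~\ref{thm:time}). The error constant is absolute for $\rho\ge6$. For $\rho\le4$, the exponent $\rho$ drops to $4\rho/(\rho+4)$ (Theorem~\ref{thm:small}).
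\item \textbf{The new exponent is optimal.} For integer $\rho$ and $\kappa<\rho/2$, time $2^{O(\epsilon^{-\kappa})}$ times a polynomial is impossible under the Exponential Time Hypothesis, or ETH (Theorem~\ref{thm:lower}).
\item \textbf{The compressed instance is smaller.} For $\rho>4$, a random projection puts it in $O(\sqrt k\log k)$ dimensions. Every $c$-approximation there yields cost $c\cdot\OPT+O(c\epsilon)\Delta^2$ on the input (Theorem~\ref{thm:dim}).
\item \textbf{One low-dimensional pattern is enough.} Suppose only $A$ has doubling dimension at most $\rho$, where $\rho\ge2$, and a constant fraction of $B$ is matched. Then (\ref{eq:old}) holds with $k$ points for $A$ and $O(k\log^6k)$ points for $B$ (Theorem~\ref{thm:one}).
\end{itemize}
If the patterns have dimensions $\rho_A$ and $\rho_B$, the exponent $\rho/2$ becomes $\rho_A\rho_B/(\rho_A+\rho_B)$, in both the upper and the lower bound, whenever this number exceeds $2$.

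\textbf{Note:} When both dimensions equal $\rho$, we reduce the search space and the dimension, but not the number of points. Remark~\ref{rem:points} shows that a subset preserving the cost of all transformations needs $\Omega(\epsilon^{-\rho})$ points.

Sections~\ref{sec:pre}--\ref{sec:over} contain the definitions, earlier work and the main idea. Section~\ref{sec:alg} gives the algorithm and three extensions. Section~\ref{sec:time} proves the upper and lower bounds on the running time.

\subsection{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. For matrices, $\langle X,Y\rangle=\mathrm{tr}(X^TY)$.

\begin{definition}[\textbf{Fractional Wasserstein distance}]
Let $A,B\subset\R^d$ be finite sets with positive weights $\alpha_a,\beta_b$ and total weights $W_A,W_B$. Fix $\lambda\in(0,1]$ and put $\mu=\lambda\min\{W_A,W_B\}$. A flow is a probability distribution $F$ on $A\times B$ whose marginals are at most $\alpha_a/\mu$ and $\beta_b/\mu$. We set $\W(A,B)=\min_F\E_F\|a-b\|^2$.
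\end{definition}
The usual distance is the case $\lambda=1$. We normalize by the transported mass $\mu$. Normalizing by $\min\{W_A,W_B\}$ would multiply all costs and errors by $\lambda\le1$.

\begin{definition}[\textbf{Wasserstein alignment}]
A rigid transformation is a map $\T(x)=Rx+v$ with $R$ orthogonal. The optimal alignment cost is $\OPT=\OPT(A,B)=\min_\T\W(A,\T(B))$.
\end{definition}

\begin{definition}[\textbf{Doubling dimension}]
A metric space has doubling dimension at most $\rho$ if, for all $r$, each of its balls of radius $2r$ is covered by at most $2^\rho$ of its balls of radius $r$.
\end{definition}

Throughout, $A$ and $B$ have doubling dimensions at most $\rho_A$ and $\rho_B$, with $0<\rho_A\le\rho_B$. The value $\rho_B=\infty$ means that nothing is assumed about the dimension of $B$. We take $\epsilon=2^{1-L}$ for an integer $L\ge2$, and put
\[
h=\Big(\frac1{\rho_A}+\frac1{\rho_B}\Big)^{-1},\qquad m=\big\lceil(2/\epsilon)^h\big\rceil .
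\]
When both dimensions are $\rho$, we have $h=\rho/2$ and $m=\lceil\sqrt k\rceil$. In the proofs of the upper bounds we scale so that $\Delta=1$, and translate each set so that it contains the origin. All points then lie in the unit ball. As in~\cite{DLY}, we count arithmetic operations and treat the SVD as a polynomial-time primitive.

\subsection{Related Works}

\textbf{Geometric alignment.} The alternating method of Cohen and Guibas~\cite{CG} finds a local optimum. Approximation algorithms are known in the plane~\cite{CGKR} and in fixed ambient dimension~\cite{DX}. Jubran {\em et al.}~\cite{JMKF} showed that a witness set of $d$ matched pairs determines an approximate registration, and they enumerate such sets. Our witnesses have size independent of $d$. Sampling from an unknown optimum to obtain a sparse solution is Maurey's empirical method, and combining it with enumeration is familiar from~\cite{LMM,Barman}. Nuclear norm bounds for empirical covariance operators appear, for instance, in~\cite{Bach}. We need a bound for cross-covariances that gains from both marginals at once.

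\textbf{Sampling and dimension reduction.} In $\R^d$ with $d>4$, the empirical squared Wasserstein cost of $s$ samples converges at rate $s^{-2/d}$~\cite{Chizat}. Kato and Wang~\cite{KW} treat alignment problems in the same spirit. These rates involve the Euclidean dimension. Hundrieser {\em et al.}~\cite{HSM} showed, for a fixed cost function, that the simpler of the two measures governs the rate. Section~\ref{sec:one} follows their duality argument and makes it uniform over rigid transformations, with no dependence on $d$. Coresets for capacitated clustering~\cite{BCJ,HLLW} also compress an arbitrary set against all $k$-point sets. They have relative error, and size $\tilde O(k^2\epsilon^{-6})$ in the absence of outliers~\cite{HLLW}. Random projections of doubling sets have been studied for nearest neighbors~\cite{IN} and clustering~\cite{NSIZ}.

\subsection{Overview of the Alignment Procedure}\label{sec:over}

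For a distribution $F$ on pairs $(a,b)$, let $\bar a,\bar b$ be the two means, and define
\[
M(F)=\E_F[ab^T],\quad C(F)=M(F)-\bar a\bar b^T,\quad V(F)=\E_F\|a-\bar a\|^2+\E_F\|b-\bar b\|^2 .
\]
Expanding the square gives
\begin{equation}\label{eq:cost}
\cost(F,\T):=\E_F\|a-\T(b)\|^2=V(F)-2\langle R,C(F)\rangle+\|\bar a-R\bar b-v\|^2 .
\end{equation}
This is minimized by the {\em Procrustes solution}~\cite{Sch} of the triple $(M(F),\bar a,\bar b)$. It consists of an orthogonal $R$ with $\langle R,C(F)\rangle=\|C(F)\|_*$, obtained from an SVD, and of $v=\bar a-R\bar b$. Note that $\|v\|\le2$. The minimum value is
\[
\proc(F)=V(F)-2\|C(F)\|_*,
\]
and $\OPT$ is the minimum of $\proc(F)$ over all flows.

\begin{proposition}\label{prop:exact}
An instance with at most $k$ points per set can be solved exactly in time $k^{O(k)}+O(dk^2)$.
\end{proposition}
\begin{proof}
Work in the span of the points. The cost is linear in $F$ for fixed $\T$, so some optimal flow is a vertex of the flow polytope. A vertex has at most $2k+1$ nonzero entries and is determined by its support and its tight constraints. Evaluate $\proc$ at all $k^{O(k)}$ vertices. \qed
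\end{proof}

To beat this search, we observe that a good transformation requires only an approximation of the triple.

\begin{lemma}\label{lem:stable}
Let $F$ be a distribution on pairs of points of the unit ball, and suppose
\[
\|M'-M(F)\|_*+\|\bar a'-\bar a\|+\|\bar b'-\bar b\|\le\delta .
\]
Then $C'=M'-\bar a'(\bar b')^T$ satisfies $\|C'-C(F)\|_*\le\delta+\delta^2$. The Procrustes solution $\T'$ of $(M',\bar a',\bar b')$ satisfies $\cost(F,\T')\le\proc(F)+4\delta+5\delta^2$.
\end{lemma}
\begin{proof}
With $x=\bar a'-\bar a$ and $y=\bar b'-\bar b$, we have $\bar a'(\bar b')^T-\bar a\bar b^T=x\bar b^T+\bar ay^T+xy^T$. This gives the first bound. The orthogonal part $R'$ of $\T'$ satisfies
\[
\langle R',C(F)\rangle\ge\|C'\|_*-\|C'-C(F)\|_*\ge\|C(F)\|_*-2(\delta+\delta^2).
\]
The last term of (\ref{eq:cost}) is $\|x-R'y\|^2\le\delta^2$. \qed
\end{proof}

The gain comes from the bilinearity of $M(F)$. Details of size $r$ in both patterns interact with strength only $r^2$. At $r=\sqrt\epsilon$, each pattern has about $\sqrt k$ clusters. Finer details of one pattern still interact with the coarse part of the other. However, these interactions have low rank, so a small sample estimates them well in the nuclear norm.

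\section{The Algorithm and Analysis}\label{sec:alg}

We use Gonzalez's algorithm~\cite{Gon}, which repeatedly selects the point farthest from the centers chosen so far. We keep all of its scales. For a set $P$, start it at the origin and let $P_i$ be the first $\min\{|P|,\lfloor2^{i\rho}\rfloor\}$ centers. Thus $P_0=\{0\}$. For $\rho=\infty$ we take $P_0=\{0\}$ and $P_i=P$ for $i\ge1$. The next lemma is the standard hierarchy of nets.

\begin{lemma}\label{lem:layers}
Let $P\ni0$ have diameter at most $1$ and doubling dimension at most $\rho$. Every point of $P$ is within $2^{1-i}$ of $P_i$. There are maps $\pi_i:P\to P_i$ fixing $P_i$, such that the layers $u_i=\pi_i-\pi_{i-1}$ satisfy
\begin{equation}\label{eq:layers}
p=\sum_{i\ge1}u_i(p),\qquad\|u_i(p)\|\le2^{2-i},\qquad u_i\text{ takes at most }2^{i\rho}\text{ values.}
\end{equation}
\end{lemma}
\begin{proof}
Suppose $P_i$ has covering radius $r>0$. Together with the next center it gives more than $2^{i\rho}$ points at pairwise distance at least $r$. The set $P$ is covered by at most $2^{i\rho}$ balls of radius $2^{-i}$. Two of the points share a ball, so $r\le2^{1-i}$. Let $\pi_i$ be the identity once $P_i=P$. Going downwards, let $\pi_{i-1}(p)$ be the point of $P_{i-1}$ nearest to $\pi_i(p)$, with a fixed rule for ties. Then $u_i(p)$ depends only on $\pi_i(p)$, and (\ref{eq:layers}) follows. \qed
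\end{proof}

Let $S_A=A_L$ and $S_B=B_L$, where each input point gives its weight to its nearest center. This is the compression of~\cite{DLY}. View each center as a collection of coincident copies of the points assigned to it, so that both instances have the same flows. Each distance $\|a-\T(b)\|$ changes by at most $2\epsilon$, and it is at most $2+\|v\|$ before and after the change. Hence
\begin{equation}\label{eq:round}
\big|\W(A,\T(B))-\W(S_A,\T(S_B))\big|\le4\epsilon(2+\|v\|)\qquad\text{for all }\T .
\end{equation}
The same holds if only one set is compressed. In particular, $\OPT(S_A,S_B)\le\OPT+16\epsilon$.

The following lemma is the central estimate.

\begin{lemma}\label{lem:sample}
Let two subsets of the unit ball have layers $u_i$ and $u'_j$ satisfying (\ref{eq:layers}) with exponents $\rho_A$ and $\rho_B$, and let $h>2$. Let $F$ be any distribution on their product. Let $F_s$ be the empirical distribution of $s$ independent samples from $F$, with means $\bar a_s,\bar b_s$. Then
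\[
\E\big[\|M(F_s)-M(F)\|_*+\|\bar a_s-\bar a\|+\|\bar b_s-\bar b\|\big]\le(32\Gamma^2+2)\,s^{-1/h},
\]
where $\Gamma=2+(1-2^{1-h/2})^{-1}$. Also, $\E\|C(F_s)-C(F)\|_*=O(\Gamma^2s^{-1/h})$.
\end{lemma}
\begin{proof}
We have $M(F_s)-M(F)=\sum_{i,j\ge1}Z_{ij}$, where
\[
Z_{ij}=\E_{F_s}[u_i(a)u'_j(b)^T]-\E_F[u_i(a)u'_j(b)^T].
\]
Each matrix $u_i(a)u'_j(b)^T$ has nuclear and Frobenius norm at most $16\cdot2^{-i-j}$. So $\|Z_{ij}\|_*\le32\cdot2^{-i-j}$, and by independence $\E\|Z_{ij}\|_F\le16\cdot2^{-i-j}/\sqrt s$. The columns of $Z_{ij}$ lie in the span of the values of $u_i$, and its rows lie in the span of the values of $u'_j$. Since $\|Z\|_*\le\sqrt{\mathrm{rank}\,Z}\,\|Z\|_F$, we get
\begin{equation}\label{eq:block}
\E\|Z_{ij}\|_*\le16\cdot2^{-i-j}\sqrt{\min\{2^{i\rho_A},2^{j\rho_B}\}/s}.
\end{equation}

Put $i_0=(\log_2s)/\rho_A$ and $j_0=(\log_2s)/\rho_B$. Let $x_i=\max\{i_0-i,0\}$ and $y_j=\max\{j_0-j,0\}$. The two bounds on $Z_{ij}$ give
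\[
\E\|Z_{ij}\|_*\le32\cdot2^{-i-j}\,2^{-\max\{\rho_Ax_i,\,\rho_By_j\}/2}\le32\cdot2^{-i-hx_i/2}\cdot2^{-j-hy_j/2}.
\]
The last step bounds the maximum from below by the average with weights $h/\rho_A$ and $h/\rho_B$. If $\rho_B=\infty$, then $y_j=0$ and $h=\rho_A$, and we omit the term $\rho_By_j$.

Splitting the sum at $i_0$, we obtain
\[
\sum_i2^{-i-hx_i/2}\le2\cdot2^{-i_0}+2^{-i_0}\sum_{i<i_0}2^{-(h/2-1)(i_0-i)}\le\Gamma2^{-i_0},
\]
and likewise for $j$. The total is at most $32\Gamma^22^{-i_0-j_0}=32\Gamma^2s^{-1/h}$. Each mean contributes at most $s^{-1/2}\le s^{-1/h}$. The quantity inside the expectation never exceeds $6$, so the last assertion follows from Lemma~\ref{lem:stable}. \qed
\end{proof}

\textbf{Our algorithm.} We cannot sample from the optimal flow, because it is unknown. Algorithm~\ref{alg:main} tries every possible outcome of the sampling.

\begin{algorithm}
\caption{Alignment from $m$ matched pairs}\label{alg:main}
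\begin{algorithmic}[1]
\REQUIRE Weighted sets $A,B$; the parameters $\lambda,\epsilon,\rho_A,\rho_B$.
\ENSURE A rigid transformation $\tilde\T$.
\STATE Compute $S_A$, $S_B$ and an orthonormal basis of their common span.
\STATE For each sequence of $m$ pairs from $S_A\times S_B$, compute the Procrustes solution of its empirical distribution. Take the orthogonal part to be the identity on the orthogonal complement of the span.
\STATE Return the candidate $\tilde\T$ with the smallest $\W(S_A,\tilde\T(S_B))$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose $\rho_B<\infty$ and $h>2$. For all weights and all $\lambda\in(0,1]$, Algorithm~\ref{alg:main} returns a transformation with
\[
\W\big(A,\tilde\T(B)\big)\le\OPT+O(\epsilon)\Delta^2 .
\]
The hidden constant depends only on $h$, and is absolute for $h\ge3$.
\end{theorem}
\begin{proof}
Let $F$ be a flow of $(S_A,S_B)$ with $\proc(F)=\OPT(S_A,S_B)$. By Lemma~\ref{lem:sample}, some sequence of $m$ pairs satisfies the hypothesis of Lemma~\ref{lem:stable} with $\delta\le\min\{6,(16\Gamma^2+1)\epsilon\}$. Let $\T'$ be its Procrustes solution. Then
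\[
\W(S_A,\tilde\T(S_B))\le\W(S_A,\T'(S_B))\le\cost(F,\T')\le\OPT+16\epsilon+34\delta .
\]
Every candidate has $\|v\|\le2$, so by (\ref{eq:round}) passing to $(A,B)$ adds at most $16\epsilon$. Finally, $\Gamma<6$ for $h\ge3$. \qed
\end{proof}

\begin{remark}\label{rem:points}
\textbf{(1)} A coarser subset cannot replace $S_A$ in (\ref{eq:round}). Take a complete $2^\rho$-ary tree of depth $N$, with orthonormal vectors $e_x$ on its nodes. For each leaf $x$, with ancestors $x_1,\dots,x_N=x$ below the root, put the point $a_x=\sum_i2^{-i}e_{x_i}$ in $A$ with unit weight. This is an ultrametric whose distances at least halve at each level, so its doubling dimension is at most $\rho$. Let $B$ be one point of unit weight, and move it to $e_x$. Its squared distance to $a_x$ is smaller by $2^{1-N}$ than to any other point of $A$. So a weighted subset with error $2^{-N}$ at all these positions contains all $2^{N\rho}$ points.

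\textbf{(2)} If a relative error $\eta\in(0,1]$ is acceptable, the proof in~\cite{DLY} can be rebalanced to give additive error $O(c\epsilon^2/\eta)\Delta^2$. This gains nothing at $\eta=\epsilon$, the accuracy of (\ref{eq:old}). Theorem~\ref{thm:main} has no relative error.
\end{remark}

\subsection{Extension I: Compressing the Dimension}

The guarantee (\ref{eq:old}) is useful because the compression is fast and works with any solver. We now obtain the halved exponent in that form. Let $G$ be a $D\times d$ matrix with independent Gaussian entries of mean $0$ and variance $1/D$. Write $GF$ for the image of $F$ under $(a,b)\mapsto(Ga,Gb)$.

\begin{lemma}\label{lem:iso}
Let $H_0\subseteq\dots\subseteq H_t$ be subspaces, and put $\delta_r=2^{(r-t)/2-1}$. Suppose that for every $r$,
\begin{equation}\label{eq:rip}
|\langle Gx,Gy\rangle-\langle x,y\rangle|\le\delta_r\|x\|\|y\|\qquad\text{for all }x,y\in H_r .
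\end{equation}
Then there is a linear isometry $U:H_t\to\R^D$ with $\|(G-U)|_{H_r}\|\le11\delta_r$ for every $r$.
\end{lemma}
\begin{proof}
On $H_r$, the map $G$ changes lengths by a factor in $[1-\delta_r,1+\delta_r]$. Put $H_{-1}=\{0\}$. Let $K_r$ be the orthogonal complement of $H_{r-1}$ in $H_r$, and let $\Pi_r$ project onto $(GH_{r-1})^\perp$. For a unit vector $x\in K_r$, (\ref{eq:rip}) gives
\[
\|Gx-\Pi_rGx\|\le\frac{\delta_r}{1-\delta_r}\le2\delta_r,\qquad
\|\Pi_rGx\|=\min_{y\in H_{r-1}}\|G(x+y)\|\in[1-\delta_r,1+\delta_r].
\]
Define $U$ on $K_r$ as the isometric factor in the polar decomposition of $\Pi_rG|_{K_r}$. Then $\|(G-U)|_{K_r}\|\le3\delta_r$. The image $UK_r$ lies in $GH_r$ and is orthogonal to $GH_{r-1}$, so $U$ is an isometry on $H_t$. It remains to note that $\sum_{r'\le r}3\delta_{r'}\le11\delta_r$. \qed
\end{proof}

\begin{theorem}\label{thm:dim}
Suppose $h>2$, and let $N\ge2$ bound $|S_A|$ and $|S_B|$. For a suitable $D=O(m\log N)$, the following holds with probability at least $0.99$. Take any $c$-approximate alignment of $(GS_A,GS_B)$ in $\R^D$, and let $\tilde F$ be its optimal flow. Let $\tilde\T$ be the Procrustes solution of $\tilde F$, viewed as a flow of $(S_A,S_B)$. Then
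\[
\W\big(A,\tilde\T(B)\big)\le c\cdot\OPT+O(c\epsilon)\Delta^2 .
\]
The error constant depends only on $h$, and is absolute for $h\ge3$.
\end{theorem}
\begin{proof}
Choose $t$ with $m\le2^t<2m$. On a fixed subspace of dimension at most $p$, the singular values of $G$ lie in $1\pm(\sqrt p+z)/\sqrt D$ with probability at least $1-2e^{-z^2/2}$~\cite{DS}. For $0\le r\le t$, apply this with $p=2^{r+1}$ and with $z$ a large multiple of $\sqrt{p\log N}$. At most $(2N)^p$ subspaces are spanned by $p$ points of $S_A\cup S_B$, repetitions allowed. By a union bound, with probability at least $0.99$ each of them satisfies (\ref{eq:rip}) with the corresponding $\delta_r$. Fix such a $G$. We claim that
\begin{equation}\label{eq:proj}
|\proc(GF)-\proc(F)|=O(\epsilon)\qquad\text{for every distribution $F$ on }S_A\times S_B .
\end{equation}

The case $r=0$ shows that squared distances are preserved up to a factor $1\pm\delta_0$, where $\delta_0\le m^{-1/2}\le\epsilon$. A variance is half an average of squared distances, so $|V(GF)-V(F)|\le\epsilon$. Each layer lies in the span of two points. Hence $\frac12GS_A$ and $\frac12GS_B$ also satisfy the hypothesis of Lemma~\ref{lem:sample}.

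Draw $2^t$ independent pairs from $F$. Let $C_r=C(F_{2^r})$ be computed from the first $2^r$ pairs, and let $H_r$ be the span of their points. By Lemma~\ref{lem:sample},
\[
\E\|C_r-C(F)\|_*=O(2^{-r/h}),\qquad\E\|GC_tG^T-C(GF)\|_*=O(2^{-t/h}).
\]
We have $C_0=0$, and the rows and columns of $C_r-C_{r-1}$ lie in $H_r$. With $U$ from Lemma~\ref{lem:iso}, it follows that
\[
\E\|GC_tG^T-UC_tU^T\|_*\le\sum_{r=1}^tO(\delta_r)\,\E\|C_r-C_{r-1}\|_*
=O\Big(\sum_{r=1}^t2^{(r-t)/2-r/h}\Big)=O(2^{-t/h}).
\]
The last step uses $h>2$. Since $\|UC_tU^T\|_*=\|C_t\|_*$ and $2^{-t/h}\le\epsilon$, the nuclear norms of $C(GF)$ and $C(F)$ differ by $O(\epsilon)$. This proves (\ref{eq:proj}). Consequently
\[
\W(S_A,\tilde\T(S_B))\le\proc(\tilde F)\le\proc(G\tilde F)+O(\epsilon)\le c\min_F\proc(GF)+O(\epsilon),
\]
where the minimum is over flows. By (\ref{eq:proj}), this is at most $c\cdot\OPT(S_A,S_B)+O(c\epsilon)$. Now apply (\ref{eq:round}) with $\|v\|\le2$. \qed
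\end{proof}

\subsection{Extension II: When Only One Pattern Has Low Dimension}\label{sec:one}

If $B$ has high doubling dimension, it cannot be covered by few small balls. We sample it instead. Let $\rho=\rho_A\ge2$, $k=(2/\epsilon)^\rho$ and $\omega=W_B/\mu$. For example, $\omega=1/\lambda$ when $W_B\le W_A$. In this subsection, $S_B$ consists of
\[
s=\big\lceil\omega^2k\log_2^6(\omega k)\big\rceil
\]
independent points $b_1,\dots,b_s$, drawn from $B$ in proportion to the weights. Each receives weight $W_B/s$.

\begin{theorem}\label{thm:one}
Whatever the doubling dimension of $B$, with probability at least $0.99$ every $c$-approximate alignment $\tilde\T$ of $(S_A,S_B)$ satisfies $\W(A,\tilde\T(B))\le c\cdot\OPT+O(c\epsilon)\Delta^2$. The hidden constant is absolute.
\end{theorem}
\begin{proof}
Linear programming duality gives
\[
\W(S_A,\T(B))=\max_{t\in\R,\ y\ge0}\Big\{t-\sum_{a\in S_A}\frac{\alpha_ay_a}{\mu}-\omega\,\E_b\max\big\{0,\max_{a\in S_A}(t-y_a-\|a-\T(b)\|^2)\big\}\Big\},
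\]
where $\alpha_a$ denotes the weight in $S_A$ and $b$ is drawn in proportion to the weights. The same formula holds for $S_B$ with the empirical mean. Observe that
\[
-\|a-\T(b)\|^2=-\|a-v\|^2+2\langle R^Ta,b\rangle-2\langle R^Tv,b\rangle-\|b\|^2 .
\]
Divide the integrand by $1+\|v\|$. Up to an additive constant, it then has the form
\[
f(b)=\max\Big\{\theta,\ \max_{a\in S_A}\big(\psi_a+\langle Qa,b\rangle\big)+\langle z,b\rangle-\gamma\|b\|^2\Big\},
\]
with $\|Q\|\le2$, $\|z\|\le2$, $\gamma\in[0,1]$ and $\max_a\psi_a=0$. Raising every $\psi_a<-4$ to $-4$ does not change $f$ on the unit ball. Clipping $\theta$ to $[-5,5]$ changes it only by a constant. Let $\mathcal F$ be the class of functions with parameters in these ranges. It is bounded by $5$.

We cover $\mathcal F$ on the sample, using the perceptron argument for linear classes (cf.~\cite{Zhang}). Given $\|x\|\le r$ and $\delta>0$, start with $x'=0$. While $|\langle x-x',b_l\rangle|>\delta$ for some $l$, add $\pm\delta b_l$ to $x'$, with the sign of that inner product. Each step decreases $\|x-x'\|^2$ by at least $\delta^2$. So a list of at most $(2s+1)^{r^2/\delta^2}$ vectors approximates every such $x$ within $\delta$ on the sample.

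Let $\delta=2^{-j}$ with $0\le j\le\lceil\log_2s\rceil$, and put $J=\min\{j,L\}$. We modify $f$ in three steps, each of which changes its values on the sample by $O(\delta)$.
\begin{enumerate}
\item Replace $Qa$ by $Q\pi_J(a)$. If $J=L$ nothing changes, and otherwise $\|a-\pi_J(a)\|\le4\delta$. Keep the largest offset $\psi_a$ for each of the at most $2^{J\rho}$ values of $\pi_J$.
\item Round these offsets, $\theta$ and $\gamma$ to multiples of $\delta$.
\item Approximate $z$ within $\delta$ by the list above. For each $i\le J$, approximate each value of $Qu_i$ within $\delta/L$.
\end{enumerate}
The logarithm of the number of resulting functions is
\[
O(\log s)\Big(2^{J\rho}+\delta^{-2}+\sum_{i=1}^J2^{i\rho}4^{-i}L^2\delta^{-2}\Big)\le4^jK,\qquad K=\Theta(k\epsilon^2L^3\log s).
\]
Here we used $2^{i\rho}4^{-i}\le k\epsilon^2$ for $0\le i\le L$, which holds since $\rho\ge2$. Symmetrization and Dudley's chaining bound~\cite[Chapters 4 and 5]{Wain} now give
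\[
\E\sup_{f\in\mathcal F}\Big|\frac1s\sum_lf(b_l)-\E_bf(b)\Big|
=O\Big(\frac1s+\sum_{j=0}^{\lceil\log_2s\rceil}2^{-j}\sqrt{\frac{4^jK}{s}}\Big)
=O\Big(\epsilon\sqrt{\frac{kL^3\log^3s}{s}}\Big).
\]
This is $O(\epsilon/\omega)$, because $L\le\log_2k$ and $\log s=O(\log(\omega k))$.

Apply Markov's inequality, and apply (\ref{eq:round}) to $A$ alone. With probability at least $0.99$,
\begin{equation}\label{eq:one}
\big|\W(A,\T(B))-\W(S_A,\T(S_B))\big|=O(\epsilon)(1+\|v\|)\qquad\text{for all }\T .
\end{equation}
Hence $\OPT(S_A,S_B)\le\OPT+O(\epsilon)$. The identity map shows that $\OPT(S_A,S_B)\le4$, so a $c$-approximation has $\|v\|\le2+2\sqrt c$. A second use of (\ref{eq:one}) proves the theorem. \qed
\end{proof}

For $\rho>2$, the proofs of Theorems~\ref{thm:main} and~\ref{thm:dim} apply to this pair $(S_A,S_B)$, with $\rho_B=\infty$ and with (\ref{eq:one}) in place of (\ref{eq:round}).

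\subsection{Extension III: When $\rho\le4$}

In low dimension, the coarse layers take so few values that a sample repeats them many times. It is then cheaper to enumerate multiplicities.

\begin{theorem}\label{thm:small}
Let $\rho_A=\rho_B=\rho\le4$ and $k=(2/\epsilon)^\rho$. A transformation of cost $\OPT+O(\epsilon)\Delta^2$ can be found in time $O(ndk)+\exp\big(O(\epsilon^{-4\rho/(\rho+4)}\log^7(2/\epsilon))\big)$.
\end{theorem}
\begin{proof}
Write $\hat a=(1,a)$ and $\hat b=(1,b)$, and treat the new coordinate as a constant layer with index $0$. Let $F$ be the flow of an optimal alignment of $(S_A,S_B)$. The matrix $\E_F[\hat a\hat b^T]$ contains $M(F)$, $\bar a$ and $\bar b$ as submatrices. It is the sum of the blocks $\E_F[u_i(a)u'_j(b)^T]$ for $0\le i,j\le L$.

Put $\delta=\epsilon/(16(L+1)^2)$. For a given block, let $N=2^{i\rho}$, $N'=2^{j\rho}$ and $Z=(2^{-i-j}/\delta)^2$. If $Z<1$, the block has nuclear norm at most $16\delta$, and we replace it by zero. Otherwise we use (\ref{eq:block}), whose proof does not need $h>2$. It shows that the block is within $16\delta$ of an average of $\lceil\min\{N,N'\}Z\rceil$ matrices from a known list of length at most $NN'$. Such an average can be described by its terms or by their multiplicities. So there are $\exp(O(YL))$ possibilities, where $Y=\min\{NN',NZ,N'Z\}$. Since $\rho\le4$,
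\[
\frac1\delta=(NN')^{1/\rho}Z^{1/2}=(NN')^{1/\rho-1/4}(NZ\cdot N'Z)^{1/4}\ge Y^{1/\rho+1/4}.
\]
Thus $Y\le\delta^{-4\rho/(\rho+4)}=O(\epsilon^{-4\rho/(\rho+4)}L^4)$.

Enumerate the possibilities for all blocks together. Each sum gives a triple $(M',\bar a',\bar b')$, and we discard it if $\|\bar a'\|>2$ or $\|\bar b'\|>2$. One sum is within $\epsilon$ of $\E_F[\hat a\hat b^T]$ in nuclear norm. Its triple survives and satisfies the hypothesis of Lemma~\ref{lem:stable} with error $3\epsilon$. Return the best Procrustes solution on $(S_A,S_B)$, and apply (\ref{eq:round}) with $\|v\|\le4$. \qed
\end{proof}

\section{The Time Complexity}\label{sec:time}

Let $k=(2/\epsilon)^{\rho_B}$. We bound the three steps of Algorithm~\ref{alg:main} in turn.

\textbf{Step 1.} Gonzalez's algorithm takes $O(ndk)$ time. So does the change of basis, as there are at most $2\min\{n,k\}$ centers. Afterwards the dimension is at most $2k$.

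\textbf{Step 2.} There are at most $k^{2m}$ sequences, and each needs one SVD of order at most $2k$.

\textbf{Step 3.} Each candidate needs one minimum cost flow computation on $O(k)$ vertices. The output consists of the basis and the transformation in that basis.

\begin{theorem}\label{thm:time}
Algorithm~\ref{alg:main} runs in time $O(ndk)+k^{2m+O(1)}$. For $\rho_A=\rho_B$, this is $O(ndk)+k^{O(\sqrt k)}$.
\end{theorem}

For fixed dimensions with $h>2$, the second term is $2^{O(\epsilon^{-h}\log(1/\epsilon))}$. We now show that $h$ cannot be lowered.

\begin{theorem}\label{thm:lower}
Assume ETH. Fix positive integers $\rho_A\le\rho_B$ and a number $0<\kappa<h$. No algorithm estimates $\OPT$ within $\pm\epsilon\Delta^2$, on all instances with doubling dimensions at most $\rho_A$ and $\rho_B$, in time $2^{O(\epsilon^{-\kappa})}$ times a polynomial in the input length. This holds even for $W_A=W_B$ and $\lambda=1$.
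\end{theorem}

The cost of a given transformation can be computed in polynomial time, and $\OPT\le4\Delta^2$. So the theorem also applies to finding a transformation that satisfies (\ref{eq:old}) with $c=1$.

We use a standard consequence of the sparsification lemma~\cite{IPZ}, Dinur's quasi-linear PCP~\cite{Dinur}, and the linear-size reductions of~\cite{PY}. {\em Under ETH there are constants $\partial$ and $\nu>0$ such that, for every $\delta>0$, the maximum cut of a simple $n$-vertex graph of degree at most $\partial$ cannot be estimated within $\pm\nu n$ in time $2^{O(n^{1-\delta})}$.} After adding isolated vertices and halving $\nu$, we may take the vertex set to be $\{0,1\}^N$, so that $n=2^N$.

Let $\Lambda$ be the adjacency matrix. Fix a rational $\eta>0$ with $\eta\partial\le1/2$ and $2\eta\partial^2\le\nu/2$. Put $X=I+\eta\Lambda$ and $Y=I-\eta\Lambda$. Their columns $x_w,y_w$ have norms in $[1,2]$. For a cut $\chi\in\{\pm1\}^n$, let $\Xi=\mathrm{diag}(\chi)$, and let $\mathtt{uncut}(\chi)$ count the edges that are not cut.

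\begin{lemma}\label{lem:cut}
Let $\Psi(\chi)=\|X\|_F^2+\|Y\|_F^2-2\|X\Xi Y\|_*$. Then $|\Psi(\chi)/(8\eta^2)-\mathtt{uncut}(\chi)|\le\nu n/2$.
\end{lemma}
\begin{proof}
Put $Y'=\Xi Y\Xi$ and $E=X-Y'=\eta(\Lambda+\Xi\Lambda\Xi)$. Then $\Psi(\chi)=\min_R\|X-RY'\|_F^2$ over orthogonal $R$. Taking $R=I$ gives $\Psi(\chi)\le\|E\|_F^2=8\eta^2\mathtt{uncut}(\chi)$.

The eigenvalues of $X$ and $Y'$ lie in $1\pm\eta\partial$. For $Z=RY'$ we have
\[
XE+EY'=X^2-(Y')^2=X(X-Z)+(X-Z)^TZ .
\]
The inner product of the left side with $E$ is at least $2(1-\eta\partial)\|E\|_F^2$. The right side has Frobenius norm at most $2(1+\eta\partial)\|X-Z\|_F$. Hence
\[
\Psi(\chi)\ge\Big(\frac{1-\eta\partial}{1+\eta\partial}\Big)^2\|E\|_F^2\ge(1-4\eta\partial)\|E\|_F^2 .
\]
The lemma follows from $\mathtt{uncut}(\chi)\le\partial n/2$. \qed
\end{proof}

\textbf{The construction.} We attach small copies of $\pm x_w$ and $\pm y_w$ to low-dimensional addresses that force the copies to be matched. Choose positive rationals $\sigma<2^{-1/\rho_A}$ and $\tau<2^{-1/\rho_B}$ with $(\sigma\tau)^{-\kappa}<2$. This is possible since $\kappa<h$. Put $\theta=\max\{\sigma,\tau\}$. We then choose a large integer $\ell$, a small rational $\zeta\in(0,1)$, and finally a large integer $H$. None of these constants depends on the graph.

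Let $p=\ell2^{\ell-1}$, and index the standard basis of $\R^p$ by $(\mathbb Z/\ell)\times\{0,1\}^{\ell-1}$. For $w\in\{0,1\}^N$ and $1\le i\le N$, let $e_i(w)$ be $(-1)^{w_i}$ times the basis vector with index
\[
(i\bmod\ell;\ w_{i-\ell+1},\dots,w_{i-1}),
\]
where $w_j=0$ for $j\le0$. The cyclic reuse of coordinates is borrowed from Assouad's embedding~\cite{Assouad}. The {\em cores} of $A$ and $B$ consist of the following points of $\R^p\oplus\R^n$, for all $w$ and $\xi=\pm1$:
\[
a(w,\xi)=\Big(\sum_{i=1}^N\sigma^ie_i(w),\ \xi\zeta\sigma^Nx_w\Big),\qquad
b(w,\xi)=\Big(\sum_{i=1}^N\tau^ie_i(w),\ \xi\zeta\tau^Ny_w\Big).
\]
Each has weight $1/(2n)$ and norm at most $r_0=2+1/(1-\theta)$. Both sets also contain $p$ {\em anchors} $g_1,\dots,g_p$ of weight $2$, where $g_j$ is $H^j$ times the $j$-th basis vector of $\R^p$. Put $g_0=0$.

\begin{lemma}\label{lem:dd}
The doubling dimensions of $A$ and $B$ are at most $\rho_A$ and $\rho_B$.
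\end{lemma}
\begin{proof}
We treat $A$; the proof for $B$ is identical. Fix $\gamma\in(0,1)$ with $\frac{1+\gamma}{1-\gamma}\sigma^{\rho_A}\le\frac12$. Arrange $A$ as the leaves of a binary tree. The tree first splits off $g_p,\dots,g_1$, one at a time. It then splits the core by $w_1,\dots,w_N$, and last by $\xi$. Label the node splitting off $g_j$ by $H^j$, a node splitting by $\xi$ by $2\zeta\sigma^N\|x_w\|$, and a node splitting by $w_i$ by
\[
\delta_i=\sigma^i\Big(4+2\sum_{t=1}^{\min\{\ell-1,\,N-i\}}\sigma^{2t}\Big)^{1/2}.
\]
For small $\zeta$ and large $H$, each label is at most $\sigma$ times the label of its parent.

We claim that the distance between two leaves is $1\pm\gamma$ times the label of their lowest common ancestor. This is exact for splits by $\xi$, and holds for anchors when $H$ is large. Suppose $w$ and $w'$ first differ at position $i$. Then $e_j(w)=e_j(w')$ for $j<i$, and $e_i(w')=-e_i(w)$. The vector $e_i(w)$ and the vectors $e_j(w),e_j(w')$ with $i<j<i+\ell$ are mutually orthogonal. So the terms with $j<i+\ell$ contribute a vector of length exactly $\delta_i$. The rest has length at most $2\sigma^{i+\ell}/(1-\sigma)+4\zeta\sigma^N$. This is at most $\gamma\delta_i$ for large $\ell$ and small $\zeta$.

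Now take a ball of $A$ with radius $2r$ and at least two points. Their lowest common ancestor separates the center from some point of the ball, so its label is at most $2r/(1-\gamma)$. Descend $\rho_A$ levels from it, stopping at leaves. This gives at most $2^{\rho_A}$ subtrees that cover the ball. Each has diameter at most $(1+\gamma)\sigma^{\rho_A}\cdot2r/(1-\gamma)\le r$. \qed
\end{proof}

Let $F_\chi$ be the flow that matches each anchor to its copy, and $a(w,\xi)$ to $b(w,\chi_w\xi)$.

\begin{lemma}\label{lem:force}
$\OPT=\min_\chi\proc(F_\chi)$.
\end{lemma}
\begin{proof}
Let $F$ and $\T(x)=Rx+v$ be jointly optimal. In this proof we scale $F$ to total mass $2p+1$, so that each core has mass $1$. The identity transformation shows that the total cost is at most $4r_0^2$.

{\em The anchors.} Each anchor $g_j$ of $B$ sends mass at least $1$ to anchors of $A$. So $\|\T(g_j)-g_{\pi(j)}\|\le2r_0$ for some $\pi(j)\ge1$. Similarly, some core point of $B$ is mapped within $2r_0$ of $A$, so $\|\T(g_0)-g_{\pi(0)}\|\le4r_0$ for some $\pi(0)\ge0$. Thus $\pi$ preserves the distances among $g_0,\dots,g_p$ up to $6r_0$. For $i<j$ we have $H^j\le\|g_i-g_j\|\le\sqrt2H^j$. For large $H$, it follows that $\pi$ is injective and $\max\{\pi(i),\pi(j)\}=j$. As $\pi(1)\ne0$, the map $\pi$ is the identity. Hence
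\[
\|v\|\le4r_0,\qquad\|(R-I)|_{\R^p}\|\le\beta:=6r_0\sqrt p/H .
\]
Call the core and each anchor a group. Distances between corresponding groups of $A$ and $\T(B)$ are at most $6r_0$. All other distances between the two sets are at least $H-6r_0>6r_0$. Corresponding groups have equal mass, so any other flow could be rerouted within them at lower cost. Therefore $F$ matches only corresponding groups.

{\em The addresses.} From now on, let $F$ denote the part of the flow between the cores. It is a coupling of uniform $(w,\xi)$ and uniform $(w',\xi')$ that maximizes
\[
\Phi(F)=\E_F\langle a(w,\xi),Rb(w',\xi')\rangle .
\]
Let $q_i$ be the probability that $w$ and $w'$ differ within their first $i$ bits, and put $S=\sum_{i=1}^N(\sigma\tau)^iq_i$. We show that $S=0$.

Form a coupling $F'$ by keeping the mass with $w=w'$, and rematching the rest so that $w=w'$ always. This is possible because the leftover masses at each $w$ are equal on the two sides. Write $a(w,\xi)=\sum_{i=1}^{N+1}a_i$, where $a_i=\sigma^ie_i(w)$ for $i\le N$ and $a_{N+1}$ is the component in $\R^n$. Decompose $b(w',\xi')$ in the same way. Then
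\[
\Phi(F)-\Phi(F')=\sum_{i,j}\langle R,Z_{ij}\rangle,\qquad Z_{ij}=\E_F[a_ib_j^T]-\E_{F'}[a_ib_j^T].
\]
The pair $(w',\xi')$ has the same law under both couplings. So for $i\le N$,
\[
Z_{ij}=\sigma^i\,\E_F\big[(e_i(w)-e_i(w'))\,b_j^T\big],\qquad\|Z_{ij}\|_*\le2\sigma^iq_i\max\|b_j\| .
\]
Symmetrically, $\|Z_{ij}\|_*\le2\tau^jq_j\max\|a_i\|$ for $j\le N$. Since only mass $q_N$ was rematched, $\|Z_{N+1,N+1}\|_*\le8\zeta^2(\sigma\tau)^Nq_N$. The terms with an index $N+1$ therefore contribute at most $16\zeta S$.

For $i,j\le N$ and $t=\min\{i,j\}$, we have $\|Z_{ij}\|_*\le2\theta^{|i-j|}(\sigma\tau)^tq_t$. These norms sum to at most $4S/(1-\theta)$, and the matrices are supported on $\R^p$. Replacing each $\langle R,Z_{ij}\rangle$ by $\mathrm{tr}\,Z_{ij}$ thus changes the sum by at most $4\beta S/(1-\theta)$. The traces vanish for $0<|i-j|<\ell$, by orthogonality. Those with $|i-j|\ge\ell$ sum to at most $4\theta^\ell S/(1-\theta)$.

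For the diagonal, $\langle e_i(w),e_i(w')\rangle$ is at most $1$, and equals $-1$ when the first difference is at position $i$. Hence
\[
\sum_{i\le N}\mathrm{tr}\,Z_{ii}\le-2\sum_{i\le N}(\sigma\tau)^i(q_i-q_{i-1})\le-2(1-\sigma\tau)S .
\]
Altogether,
\[
0\le\Phi(F)-\Phi(F')\le S\Big(-2(1-\sigma\tau)+16\zeta+\frac{4(\beta+\theta^\ell)}{1-\theta}\Big).
\]
The factor in parentheses is negative for our choice of $\ell$, $\zeta$ and $H$. So $S=0$, and $w=w'$ always.

For each $w$, the coupling of the signs is a mixture of $\xi'=\xi$ and $\xi'=-\xi$. The cost is linear in the flow, so some $F_\chi$ is also optimal for $\T$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Under $F_\chi$, the components in $\R^n$ have mean zero given the components in $\R^p$. So $C(F_\chi)$ is block diagonal. Its $p\times p$ block does not depend on $\chi$, and neither does $V(F_\chi)$. Its other block is $\frac{\zeta^2(\sigma\tau)^N}{(2p+1)n}X\Xi Y$. By Lemma~\ref{lem:force},
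\[
\OPT=c_0+\frac{\zeta^2(\sigma\tau)^N}{(2p+1)n}\min_\chi\Psi(\chi),
\]
where $c_0$ can be computed to polynomially many bits in polynomial time.

The diameter $\Delta$ is bounded by a constant. Choose $\epsilon=\Theta((\sigma\tau)^N)$ with a sufficiently small constant factor. By Lemma~\ref{lem:cut}, an estimate of $\OPT$ within $\pm\epsilon\Delta^2$ gives $\min_\chi\mathtt{uncut}(\chi)$, and hence the maximum cut, within $\pm\nu n$. The instance is rational, is built in polynomial time, and has the required dimensions by Lemma~\ref{lem:dd}. Since $(\sigma\tau)^{-\kappa}<2$, we have $\epsilon^{-\kappa}=O(n^{1-\delta})$ for some $\delta\in(0,1)$. The assumed algorithm would therefore contradict ETH. \qed
\end{proof}

\section{Conclusion}

For every fixed integer $\rho>4$, aligning two patterns of doubling dimension $\rho$ within error $\epsilon\Delta^2$ takes time $\exp(\epsilon^{-\rho/2+o(1)})$, apart from polynomial factors, and under ETH the exponent $\rho/2$ is optimal. The same exponent bounds the dimension of a compressed instance on which any alignment method can be run. Our results are asymptotic, and we have not evaluated them experimentally.

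Two questions remain open. For $\rho<4$, there is a gap between the exponents $\rho/2$ and $4\rho/(\rho+4)$. Also, Proposition~\ref{prop:exact} and Theorem~\ref{thm:lower} rule out, under ETH and for integer $\rho$, a polynomial-time compression to $O(\epsilon^{-\kappa})$ points with $\kappa<\rho/2$ and guarantee (\ref{eq:old}). We do not know whether a compression that preserves only the optimal alignments can reach $\epsilon^{-\rho/2+o(1)}$ points.

\begin{thebibliography}{99}
\bibitem{Assouad} P. Assouad. Plongements lipschitziens dans $\R^n$. {\em Bull. Soc. Math. France}, 111, 1983.
\bibitem{Bach} F. Bach. High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844, 2009.
\bibitem{Barman} S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem. In {\em STOC}, 2015.
\bibitem{BCJ} V. Braverman, V. Cohen-Addad, S. H.-C. Jiang, R. Krauthgamer, C. Schwiegelshohn, M. B. Toftrup, and X. Wu. The power of uniform sampling for coresets. In {\em FOCS}, 2022.
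\bibitem{CGKR} S. Cabello, P. Giannopoulos, C. Knauer, and G. Rote. Matching point sets with respect to the earth mover's distance. {\em Comput. Geom.}, 39, 2008.
\bibitem{Chizat} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard, and G. Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. In {\em NeurIPS}, 2020.
\bibitem{CG} S. Cohen and L. Guibas. The earth mover's distance under transformation sets. In {\em ICCV}, 1999.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{DLY} H. Ding, W. Liu, and M. Ye. A data-dependent approach for high dimensional (robust) Wasserstein alignment. arXiv:2209.02905, 2022.
\bibitem{DX} H. Ding and J. Xu. FPTAS for minimizing the earth mover's distance under rigid transformations and related problems. {\em Algorithmica}, 78, 2017.
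\bibitem{DY} H. Ding and M. Ye. On geometric alignment in low doubling dimension. In {\em AAAI}, 2019.
\bibitem{Dinur} I. Dinur. The PCP theorem by gap amplification. {\em J. ACM}, 54, 2007.
\bibitem{Gon} T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. {\em Theoret. Comput. Sci.}, 38, 1985.
\bibitem{GJB} E. Grave, A. Joulin, and Q. Berthet. Unsupervised alignment of embeddings with Wasserstein Procrustes. In {\em AISTATS}, 2019.
\bibitem{HLLW} L. Huang, J. Li, P. Lu, and X. Wu. Coresets for constrained clustering: general assignment constraints and improved size bounds. arXiv:2301.08460, 2023.
\bibitem{HSM} S. Hundrieser, T. Staudt, and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434, 2022.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? {\em J. Comput. Syst. Sci.}, 63, 2001.
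\bibitem{IN} P. Indyk and A. Naor. Nearest-neighbor-preserving embeddings. {\em ACM Trans. Algorithms}, 3, 2007.
\bibitem{JMKF} I. Jubran, A. Maalouf, R. Kimmel, and D. Feldman. Provably approximated ICP. arXiv:2101.03588, 2021.
\bibitem{KW} K. Kato and B. Wang. Convergence of empirical Gromov-Wasserstein distance. arXiv:2508.03985, 2025.
\bibitem{LMM} R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In {\em EC}, 2003.
\bibitem{NSIZ} S. Narayanan, S. Silwal, P. Indyk, and O. Zamir. Randomized dimensionality reduction for facility location and single-linkage clustering. arXiv:2107.01804, 2021.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. {\em J. Comput. Syst. Sci.}, 43, 1991.
\bibitem{Sch} P. H. Sch\"onemann. A generalized solution of the orthogonal Procrustes problem. {\em Psychometrika}, 31, 1966.
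\bibitem{Wain} M. J. Wainwright. {\em High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.
\bibitem{Zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. {\em J. Mach. Learn. Res.}, 2, 2002.
\end{thebibliography}

\end{document}
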